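# The Price of Lags in Model-Free Variable Selection for Time Series Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time series knockoffs inference (TSKI) of Chi, Fan, Ing and Lv controls the false discovery rate (FDR) without a model for the response by thinning the data. When the $p=dL$ covariates are $L$ lags of $d$ series, its guarantee leaves about $n/L$ rows per subsample. We determine how much of this loss is unavoidable when the series are i.i.d. standard Gaussian, so that the covariate law is known. First, consider any logistic model with at most one active lag per series, each at distance at least $m$ from both ends of the lag window. A hat-guessing construction shows that, when $n\le m/2$, every procedure with model-free FDR level $\tau$ selects nothing with probability at least $1-5\tau$, however strong the signal. For fixed coefficients, $O(\log p)$ independent rows would suffice. Second, for bounded responses, the minimax covariance needed to select $s$ features has order $\sqrt{(\log p+L/s)/n}$. Here $\tau\le1/5$ and $\gamma\in(0,1)$ are fixed, $p$ is large, $s\le p^{1-\gamma}$, and $n\ge\max(L,s\log^6p)$. In this range, TSKI with $L$ subsamples needs order at least $\min\{s^{-1/2},\sqrt{L\log p/n}\}$, whichever knockoff statistic it uses.

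*Running title*: The price of lags

*Key words*: Model-X knockoffs; Time series; Distributed lags; FDR control; Minimax lower bound; Hat guessing

## 1 Introduction

Economic variables often act with a delay, and the delay is rarely known. Analysts therefore include many lags of each candidate series in a regression, which is a main reason why time series problems are high-dimensional. With independent observations, additional covariates are cheap, since their number enters the sample size through its logarithm. It is natural to hope that additional lags are equally cheap.

A small example shows what can go wrong. Let the inputs $H_t$ be i.i.d. standard Gaussian, and suppose that we observe $Y_t=\operatorname{sign}(H_{t-j})$ for every $t\le n$. The evidence for lag $j$ looks overwhelming. Now fix a stretch of time that contains every $t-j$ and lies in every lag window. Let a rival response be the product of the signs of all inputs in that stretch *except* $H_{t-j}$. The rival does not use lag $j$. Yet it equals $\operatorname{sign}(H_{t-j})$ times a sign that is the same for all $t$, so with probability one half it reproduces the entire sample. We will show that such rivals can be made stationary and can imitate noisy regression models.

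This matters for methods that control the FDR for every conditional law of the response. Model-X knockoffs [3] do so for independent rows with a known covariate law. Chi, Fan, Ing and Lv [4] extend the guarantee to time series. Their method, TSKI, runs knockoffs on $q+1$ interleaved subsamples and averages the resulting e-values. Their benchmark linear process (Example 3 of [4]) allows a growing number of series but only boundedly many lags. With $L$ lags, their FDR bound is informative only if $q+1\ge L$. We ask how far any method can improve on this, in the favorable case of i.i.d. Gaussian inputs.

Section 2 gives an impossibility theorem. For a binary response with one active lag per series, placed in the middle half of the window, any procedure with a small model-free FDR level needs $n\gtrsim L$ to have high power. With a single series this means $n\gtrsim p$, an exponential separation from independent rows. The theorem also covers Gaussian linear models with weak signals.

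Section 3 finds the minimax rate for bounded responses. Under the conditions in the abstract, selecting $s$ features whose covariance with the response is at least $\beta$ requires the following orders of $n\beta^2$.

| Setting | Order of $n\beta^2$ |
|---|---|
| Independent rows | $\log p$ |
| Lagged rows, best valid procedure | $\log p+L/s$ |
| Lagged rows, TSKI with $q+1=L$ | at least $\min(n/s,\,L\log p)$ |

The cost of the lags is thus additive, and it is shared among the signals. It disappears once $s\gtrsim L/\log p$. All proofs are in the Supplementary Material.

### 1.1 Related work

The closest work is [4]. Subsampling also underlies the sequential knockoffs of [9]. Recent tests for dependent data include [8, 15], and [12] studies how shared treatments slow estimation in experiments. Existing negative results for knockoffs concern a misspecified covariate law [1] or correlated features [7], and they apply to particular families of methods. The hardness theorem of Shah and Peters [14] applies to all tests but needs an unknown covariate law. Here that law is known, the features within a row are independent, and the lower bounds cover all procedures. We are not aware of earlier versions of Theorem 1 or of the rate above.

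Several of our tools are borrowed. The modular-sum strategy that makes all players right together is classical in hat guessing [2, 11], and related stationary sequences are studied in [5]. Synchronizing windows through a sliding extremum is the winnowing device of [13]. Hiding randomness in the fine structure of a continuous covariate is in the spirit of [14]. The Gaussian coupling is Wilson's [17]. Lemma 2 refines the calculation behind the Skorokhod isometry, and our upper bound also uses [6, 16].

### 1.2 Notation

We write $\#S$ for cardinality, $\mathbb Z_k$ for the integers modulo $k$, and $\|\cdot\|$ for the Euclidean or operator norm. Total variation distance is the largest difference in the probability of an event. The constants $c,C>0$ may change between lines and are universal unless a dependence is indicated.

## 2 Limits of model-free inference with lagged covariates

Let $H^{(i)}_u$, with $1\le i\le d$ and $u\in\mathbb Z$, be i.i.d. $N(0,1)$ *inputs*. A *feature* is a pair $v=(i,j)$ with $0\le j<L$, and its value at time $t$ is
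$$X_{tv}=H^{(i)}_{t-j}.$$
There are $p=dL$ features, and $\boldsymbol x_t=(X_{tv})_v\sim N(0,I_p)$. A *model* is an arbitrary probability kernel $P(\cdot\mid\boldsymbol x)$ on $\mathbb R$. Given the inputs, the responses are independent with $Y_t\sim P(\cdot\mid\boldsymbol x_t)$. We observe the stationary sequence $(Y_t,\boldsymbol x_t)_{t=1}^n$. Rows at least $L$ apart are independent.

As in [4], feature $v$ is *null* if $Y_t$ and $X_{tv}$ are independent given the other coordinates of $\boldsymbol x_t$. Let $\mathcal H_0$ be the set of nulls. For a selected set $\widehat S$ and a set $\mathcal N$ of features, put
$$\psi(\mathcal N)=\frac{\#(\widehat S\cap\mathcal N)}{\#\widehat S\vee1}.$$

**Definition 1.** A possibly randomized procedure is *$\tau$-valid* if $\mathrm{FDR}=\mathbb E\psi(\mathcal H_0)\le\tau$ under every model.

### 2.1 A brief review of TSKI

TSKI attaches a knockoff vector to each row and divides the rows into $q+1$ residue classes. Here exact knockoffs are available, for example independent $N(0,I_p)$ vectors. On class $l$ it computes knockoff e-values $e_v^l\ge0$, and it applies the e-BH procedure to their averages $e_v$.

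If $q+1\ge L$, each class is an i.i.d. sample. With exact knockoffs, every knockoff statistic and every inner filter level then satisfy [4, 10]
$$\sum_{v\in\mathcal H_0}\mathbb E e_v^l\le p,\qquad e_v\ge\frac{p}{\tau\,\#\widehat S}\quad\text{for }v\in\widehat S.\tag{1}$$
These two facts make TSKI $\tau$-valid, and we need nothing else about it.

### 2.2 An impossibility theorem

Our first condition says that the response receives a $k$-valued message from a nonempty set $S$ of features. The second locates $S$ in the window.

**Condition 1.** There are a random vector $U$, a measurable map $Q$ with values in $\mathbb Z_k$, and a measurable map $G$ such that $G(Q(\boldsymbol x_S,U),U)\sim P(\cdot\mid\boldsymbol x)$ for each $\boldsymbol x$.

**Condition 2.** For integers $m,g\ge1$, every $(i,j)\in S$ has $m\le j\le L-1-m$, and the lags in $S$ of any one series are distinct modulo $g$.

We may take $g=1$ when each series has at most one active lag.

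**Theorem 1.** *Under a model satisfying Conditions 1–2, every $\tau$-valid procedure obeys*
$$\mathbb P(\widehat S\ne\emptyset)\le\tau\left\{1+k^{\,g(1+2n/m)}\right\}.\tag{2}$$

The bound involves neither the signal strength nor the size of $S$. For fixed $k$ and $g$, constant power at a small level $\tau$ requires $n\gtrsim m\log(1/\tau)$.

**Remark 1.** The distance from the ends of the window matters. Suppose that $|Y_t|\le1$ and that $v=(i,j)$ is null, with $j<m$ or $j\ge L-m$. Along each progression of step $m$, read forward in the first case and backward in the second, the products $Y_tX_{tv}$ are 1-sub-Gaussian martingale differences. Hölder's inequality gives
$$\mathbb P\Big(\Big|\sum_tY_tX_{tv}\Big|>\sqrt{2mn\log(2p/\tau)}\Big)\le\tau/p.$$
For independent rows this holds for every null with $m=1$. Hence $O(\log p)$ independent rows suffice for a valid procedure to find the support of a logistic model with fixed nonzero coefficients.

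**Remark 2.** The rival models in the proof can have many non-null features. Theorem 1 therefore concerns model-free guarantees such as that of [4]. It does not restrict methods whose validity assumes sparsity or a parametric form. For a binary target, the rivals are binary. Their conditional probabilities can be put in $(0,1)$ by replacing the response with a fair coin with arbitrarily small probability.

### 2.3 Generalized linear models

**Corollary 1.** *Let $\vec b\in\mathbb R^p$ have nonempty support satisfying Condition 2, and let $\widehat S$ be $\tau$-valid.*

*(a) In the logistic model with coefficient vector $\vec b$, (2) holds with $k=2$. If $g=1$ and $n\le m/2$, then $\mathbb P(\widehat S\ne\emptyset)\le5\tau$.*

*(b) In the model $Y_t=\boldsymbol x_t^T\vec b+\varepsilon_t$ with independent $N(0,1)$ errors, for each $\delta\in(0,1)$, (2) holds with $\delta$ added to its right-hand side and*
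$$k=1+\Big\lceil\|\vec b\|\sqrt{8\log(n/\delta)}\Big\rceil .$$

Part (b) is informative when $\|\vec b\|$ is of order $(\log n)^{-1/2}$ or less. This is far above the scale $\sqrt{\log p/n}$ for independent rows when $n\gg\log n\log p$.

## 3 Minimax power analysis under bounded responses

Call a model *bounded* if $|Y_t|\le1$. We measure the strength of feature $v$ by $\theta_v=\mathbb E(Y_tX_{tv})$, its population least squares coefficient. Null features have $\theta_v=0$. Bessel's inequality gives $\sum_v\theta_v^2\le1$, so $s$ features cannot all have strength above $s^{-1/2}$.

**Definition 2.** A procedure *detects* $(s,\beta)$ if $\mathbb E\,\#(\widehat S\cap S)\ge3s/4$ for every bounded model and every set $S$ of $s$ features with $\min_{v\in S}|\theta_v|\ge\beta$. Let $\beta^*$ be the infimum of those $\beta$ for which some $\tau$-valid procedure detects $(s,\beta)$.

**Condition 3.** We have $0<\tau\le1/5$, $1\le s\le p^{1-\gamma}$ for some $\gamma\in(0,1)$, and $p\ge p_0(\gamma)$ for a sufficiently large $p_0(\gamma)$.

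**Theorem 2.** *Under Condition 3, if a $\tau$-valid procedure detects $(s,\beta)$, then*
$$\beta^2\ge c_\gamma\min\left\{\frac1s,\ \frac{\log p+L/s}{n}\right\}.$$

The term $L/s$ is a worst case over bounded models. It comes from responses whose dependence on $S$ is modulated by other lags.

The bound is attained by a step-up rule that uses all rows and needs neither $s$ nor $\beta$.

**Algorithm 1** (with a constant $A>0$).

1. Clip each $Y_t$ to $[-1,1]$ and compute $\widehat\theta_v=n^{-1}\sum_tY_tX_{tv}$.
2. For $1\le r\le p$, set
$$\lambda_r=A\left\{\sqrt{\frac{\log p}{n}}+\sqrt{\frac{L}{rn}}+\frac{\sqrt L\log^3p}{n}\right\}.$$
3. Let $\widehat r$ be the largest $r$ with $\#\{v:|\widehat\theta_v|\ge\lambda_r\}\ge r$. Return $\widehat S=\{v:|\widehat\theta_v|\ge\lambda_{\widehat r}\}$, or $\emptyset$ if there is no such $r$.

**Theorem 3.** *Let $p\ge3$, $n\ge L$ and $\tau\in(0,1)$. For some $A$ depending only on $\tau$, Algorithm 1 is $\tau$-valid. In every bounded model, for every set $S$ of $s$ features with $\min_{v\in S}|\theta_v|\ge\beta\ge3\lambda_s$,*
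$$\mathbb E\,\frac{\#(\widehat S\cap S)}{s}\ge1-C\,\frac{\log p+L/s}{n\beta^2}.$$

The reason is that a response can inflate the variance of one null score by a factor of order $L$, but the *total* inflation over all null scores is also $O(L)$. At most $r$ of them can therefore be inflated by more than order $L/r$.

**Corollary 2.** *Under Condition 3, if $n\ge\max(L,s\log^6p)$, then*
$$\beta^*\asymp\sqrt{\frac{\log p+L/s}{n}},$$
*with constants depending only on $\tau$ and $\gamma$.*

The next result shows that the gap between this rate and TSKI cannot be closed by a better statistic or a sharper analysis.

**Proposition 1.** *Assume Condition 3 and $L\le q+1\le\min(n,p)$. If TSKI at level $\tau$, with exact knockoffs, any knockoff statistics and any inner filter level, detects $(s,\beta)$, then*
$$\beta^2\ge c_\gamma\min\left\{\frac1s,\ \frac{L\log p}{n}\right\}.$$

## References

1. Barber, R. F., Candès, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. *Ann. Statist.* 48.
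2. Butler, S., Hajiaghayi, M. T., Kleinberg, R. D. and Leighton, T. (2008). Hat guessing games. *SIAM J. Discrete Math.* 22.
3. Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.
4. Chi, C.-M., Fan, Y., Ing, C.-K. and Lv, J. High-dimensional knockoffs inference for time series data. arXiv:2112.09851, version dated November 2024.
5. Elishco, O. and Barg, A. (2022). Recoverable systems. *IEEE Trans. Inform. Theory* 68.
6. Krahmer, F., Mendelson, S. and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.* 67.
7. Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.
8. Liu, J. and Zhong, L. (2026). Randomization tests in switchback experiments. arXiv:2602.23257.
9. Ma, T., Zhu, J., Cai, H., Qi, Z., Chen, Y., Shi, C. and Laber, E. B. (2023). Sequential knockoffs for variable selection in reinforcement learning. arXiv:2303.14281.
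10. Ren, Z. and Barber, R. F. (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. *J. R. Stat. Soc. B* 86.
11. Riis, S. (2007). Information flows, graphs and their guessing numbers. *Electron. J. Combin.* 14.
12. Sävje, F., Aronow, P. M. and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. *Ann. Statist.* 49.
13. Schleimer, S., Wilkerson, D. S. and Aiken, A. (2003). Winnowing: local algorithms for document fingerprinting. *Proc. ACM SIGMOD*.
14. Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
15. Shi, J. and Shah, R. D. (2026). Conditional independence testing in time series. arXiv:2609.20772.
16. Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
17. Wilson, D. B. (2000). Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). *Fields Inst. Commun.* 26.

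---

# Supplementary Material

Section A proves the main results, using four lemmas proved in Section B.

The lower bounds use *labeled processes*
$$Y_t=F(\boldsymbol x_t;\omega_t,\dots,\omega_{t-m+1}),\tag{3}$$
where the unobserved labels $\omega_u$ are i.i.d. random vectors independent of the inputs. Lemma 1 transfers FDR guarantees from models to such processes.

Each label contains a uniform variable $\zeta_u\in(0,1)$, independent of its other components. The *anchor* $a_t$ is the time $u\in\{t-m+1,\dots,t\}$ that maximizes $\zeta_u$, with ties going to the latest time. Let $B$ be the number of distinct anchors among $a_1,\dots,a_n$. We can have $a_t\ne a_{t-1}$ only if the largest of $\zeta_{t-m},\dots,\zeta_t$ is at an endpoint, which has probability $2/(m+1)$. Hence
$$\mathbb EB\le1+2n/m.\tag{4}$$

## A Proofs of Theorems 1–3, Corollaries 1–2, and Proposition 1

### A.1 Proof of Theorem 1

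Let $\omega_u$ consist of $\zeta_u$, copies $U_{u,0},\dots,U_{u,m-1}$ of $U$, and variables $\Gamma_{u,r}$, $r\in\mathbb Z_g$, uniform on $\mathbb Z_k$. All of these are independent. Define messages and teams by
$$M_{a,t}=Q(\boldsymbol x_{t,S},U_{a,t-a})\quad(a\le t<a+m),$$
$$\mathcal T_{a,r}=\{t:a\le t<a+m,\ t-a\equiv r \pmod g\}.$$
At time $t$, put $a=a_t$ and $r=(t-a)\bmod g$. Row $t$ guesses its own message from those of its teammates:
$$\widehat M_t=\Gamma_{a,r}-\sum_{t'\in\mathcal T_{a,r}\setminus\{t\}}M_{a,t'}\in\mathbb Z_k,\qquad Y_t=G(\widehat M_t,U_{a,t-a}).$$

We first check that this response ignores $S$. A teammate's message uses the inputs $H^{(i)}_{t'-j}$ with $(i,j)\in S$. At time $t$ such an input has lag $j'=j+t-t'$. Since $|t-t'|<m$, Condition 2 gives $0\le j'<L$. Also $j'\ne j$ and $j'\equiv j\pmod g$, so $(i,j')\notin S$. Thus $Y_t$ has the form (3), with $F$ ignoring $S$. Condition 2 also makes $S$ disjoint from the set $\mathcal C_0$ of Lemma 1. Writing $\mathbb Q$ for the resulting data law, that lemma gives
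$$\mathbb E_{\mathbb Q}\psi(S)\le\tau.\tag{5}$$

Next we compare $\mathbb Q$ with the target model $P$. The error
$$\widehat M_t-M_{a,t}=\Gamma_{a,r}-\sum_{t'\in\mathcal T_{a,r}}M_{a,t'}$$
depends on $t$ only through $(a,r)$. Given the inputs and all the variables $\zeta$ and $U$, the right-hand sides are independent and uniform over the pairs $(a,r)$. With conditional probability $k^{-gB}$, they vanish for all teams of all anchors in use. On this event, for every $t\le n$,
$$Y_t=Y_t^\circ:=G(M_{a_t,t},U_{a_t,t-a_t}).$$

The index pairs $(a_t,t-a_t)$ are distinct for distinct $t$. Given $\zeta$, the variables $U_{a_t,t-a_t}$ are therefore i.i.d. and independent of the inputs. By Condition 1, the sample $(Y^\circ_t,\boldsymbol x_t)_{t\le n}$ follows $P$ and is independent of $B$. Jensen's inequality and (4) now give
$$\mathbb E_{\mathbb Q}\psi(S)\ge\mathbb E(k^{-gB})\,\mathbb E_P\psi(S)\ge k^{-g(1+2n/m)}\,\mathbb E_P\psi(S).\tag{6}$$

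Under $P$ all features outside $S$ are null, so $\mathbb E_P\psi(S^c)\le\tau$. Since $\psi(S)+\psi(S^c)=\mathbf 1\{\widehat S\ne\emptyset\}$, (5) and (6) prove (2). ∎

### A.2 Proof of Theorem 2

We prove two bounds, whose maximum implies the theorem:
$$\beta^2\ge c_\gamma\min\{1/s,\ \log p/n\},\tag{7}$$
$$\beta^2\ge c_\gamma\min\{1/s,\ L/(sn)\}.\tag{8}$$

*Proof of (7).* This part is a standard Fano argument. We may assume $s\beta^2\le1/4$. Put $b=2\beta$, and let $P_S$ be the probit model
$$Y_t=\operatorname{sign}\Big(b\sum_{v\in S}X_{tv}+\varepsilon_t\Big),\qquad\varepsilon_t\sim N(0,1).\tag{9}$$
If $\#S=s$, each $v\in S$ has $\theta_v=\sqrt{2/\pi}\,b/\sqrt{1+sb^2}\ge\beta$. When $\#\widehat S>5s$, the false discovery proportion exceeds $4/5$. Validity therefore implies
$$P_S(\#\widehat S>5s)\le5\tau/4\le1/4.\tag{10}$$

Draw $S$ uniformly among the sets of size $s$. Detection implies that $\#(\widehat S\cap S)\ge s/4$ with probability at least $1/2$. Hence the event
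$$E=\{\#(\widehat S\cap S)\ge s/4,\ \#\widehat S\le5s\}$$
has probability at least $1/4$. If $S$ and $\widehat S$ were independent, a union bound over subsets of $\widehat S$ would bound its probability by $2^{5s}(s/p)^{s/4}$. By data processing, the mutual information satisfies
$$I(S;\widehat S)\ge\frac s4\Big(\frac\gamma4\log p-5\log2\Big)-\log2 .$$

On the other hand, condition on the inputs and compare the latent Gaussian responses in (9) with pure noise. This gives $I(S;\widehat S)\le nsb^2/2=2ns\beta^2$. For large $p$, (7) follows.

*Proof of (8).* If $L<4$, then (7) suffices. Otherwise put $m=\lfloor L/4\rfloor$. At least $p/2\ge s$ features have lags in $[m,L-1-m]$. Let $S$ be any $s$ of them, with several lags per series allowed. Put $\eta=4\beta\sqrt{es}$. We may assume $\eta\le1$, since otherwise (8) holds.

Define
$$T_t=s^{-1/2}\sum_{v\in S}X_{tv},\qquad R_a=s^{-1/2}\sum_{i=1}^d\sum_{u=a+m-L}^{a}H^{(i)}_u .$$
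Take labels $\omega_u=(\zeta_u,\phi_u)$ with $\phi_u\in[0,2\pi)$, and consider two data laws:
$$\mathbb Q_0:\quad Y_t=\cos(T_t-R_{a_t}-\phi_{a_t}),\qquad \phi_u\text{ uniform};$$
$$\mathbb Q_1:\quad Y_t=\cos(T_t-\phi_{a_t}),\qquad \phi_u\text{ with density }\frac{1+\eta\sin\phi}{2\pi}.$$

*Step 1: consequences of validity.* If $a\le t<a+m$, every input in $R_a$ is a coordinate of $\boldsymbol x_t$, and every input in $T_t$ appears in $R_a$. The coordinates in $S$ therefore cancel from $T_t-R_a$. Lemma 1 gives $\mathbb E_{\mathbb Q_0}\psi(S)\le\tau$.

The response under $\mathbb Q_1$ ignores $S^c$. Apply Lemma 1 to $S^c\setminus\mathcal C_0$ and to $S^c\setminus\mathcal C_{L-m}$. These two sets cover $S^c$, so $\mathbb E_{\mathbb Q_1}\psi(S^c)\le2\tau$.

*Step 2: the two laws are close.* Given the inputs and $\zeta$, the phases $R_a+\phi_a$ modulo $2\pi$ are i.i.d. uniform under $\mathbb Q_0$. Thus, under both laws, the responses are the same function of $B$ independent phases. For each phase, the Kullback–Leibler divergence is at most the chi-squared divergence $\eta^2/2$. Pinsker's inequality, (4) and Step 1 yield
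$$\mathbb Q_1(\widehat S\ne\emptyset)\le3\tau+\frac\eta2\sqrt{1+2n/m}.\tag{11}$$

*Step 3: consequence of detection.* Consider the random models $P_{N,0}$ that Lemma 1 associates with $\mathbb Q_1$. Given the table, the phase $\phi$ used by a row is a function of the features in $\mathcal C_0$, so it is independent of $\boldsymbol x_{t,S}$. For $v\in S$ we have $\mathbb E(X_{tv}\cos T_t)=0$ and $\mathbb E(X_{tv}\sin T_t)=(es)^{-1/2}$. Consequently
$$\theta_v=(es)^{-1/2}\,\mathbb E(\sin\phi\mid\text{table}).$$

The conditional expectation is a bounded V-statistic of order $m$ in the $N$ i.i.d. table entries. As $N\to\infty$, it converges in probability to $\mathbb E\sin\phi_{a_t}=\eta/2$. Hence $\theta_v\to2\beta$ in probability. With probability tending to one, Definition 2 applies to $P_{N,0}$ and forces $P_{N,0}(\widehat S\ne\emptyset)\ge3/4$. Lemma 1 then gives $\mathbb Q_1(\widehat S\ne\emptyset)\ge3/4$.

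Together with (11) and $\tau\le1/5$, this shows $16es\beta^2(1+2n/m)\ge0.09$. Since $m\ge L/8$, we obtain (8). ∎

### A.3 Proof of Theorem 3

Clipping keeps null features null, so assume $|Y_t|\le1$. Split the rows into $K=\lceil n/L\rceil\le2n/L$ consecutive blocks $J_b$ of length $L$, the last possibly shorter. Put $Z_{bv}=\sum_{t\in J_b}Y_tX_{tv}$. The vectors $Z_b$ with odd $b$ are independent, as are those with even $b$. Hence, whenever each vector $W_b$ is a function of $Z_b$,
$$\mathbb E\Big\|\sum_b(W_b-\mathbb EW_b)\Big\|^2\le2\sum_b\mathbb E\|W_b\|^2.\tag{12}$$

*FDR control.* We work on the null coordinates, where $\mathbb EZ_{bv}=0$. If $\mathbb EZ_{bv}^2\le2L$, let $W'_{bv}$ be $Z_{bv}$ clipped to $[-M_*,M_*]$, with $M_*$ from Lemma 3. Otherwise let $W'_{bv}=0$. Put $W''_{bv}=Z_{bv}-W'_{bv}$.

By Lemma 3, coordinates of the first kind contribute at most $6L^2$ to $\mathbb E\|W_b''\|^2$. Those of the second kind satisfy $\mathbb EZ_{bv}^2\le2(\mathbb EZ_{bv}^2-L)$, so by Lemma 2 they contribute at most $2L^2$.

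Let $\xi'$ and $\xi''$ be the centered sums of the $W'_b$ and the $W''_b$. Then $n\widehat\theta_v=\xi'_v+\xi''_v$ for null $v$, and (12) gives $\mathbb E\|\xi''\|^2\le32nL$. The summands of $\xi'_v$ are bounded by $2M_*$, and their variances add to at most $4n$. Apply Bernstein's inequality to the odd and even blocks with a union bound over $v$, and apply Markov's inequality to $\|\xi''\|^2$. With probability at least $1-\tau/2$,
$$\|\xi'\|_\infty\le C_\tau\big(\sqrt{n\log p}+\sqrt L\log^3p\big),\qquad\|\xi''\|^2\le C_\tau nL .$$

Choose $A\ge C_\tau$ with $A^2\ge2C_\tau/\tau$. On this event, every selected null has $|\xi''_v|\ge A\sqrt{nL/\widehat r}$. There are therefore at most $C_\tau\widehat r/A^2\le\tau\widehat r/2$ of them. Since $\#\widehat S\ge\widehat r$, the FDR is at most $\tau/2+\tau/2$.

*Power.* We have $\|Z_{b,S}\|^2\le L\|\boldsymbol X_{J_b,S}\|^2$, where $\boldsymbol X_{J_b,S}$ is the corresponding submatrix of the design. By (12) and Lemma 4,
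$$\mathbb E\|\widehat\theta_S-\theta_S\|^2\le C(L+s\log p)/n.$$
Let $D=\#\{v\in S:|\widehat\theta_v-\theta_v|>\beta/2\}$. Then $\mathbb ED\le C(L+s\log p)/(n\beta^2)$.

Note that $\lambda_{\lceil s/2\rceil}\le\sqrt2\lambda_s\le\beta/2$. If $D\le s/2$, then $\widehat r\ge\lceil s/2\rceil$ and the other $s-D$ features of $S$ are all selected. In every case, then, $\#(S\setminus\widehat S)\le2D$. Taking expectations completes the proof. ∎

### A.4 Proof of Corollary 1

For (a), let $U$ be uniform on $(0,1)$ and let the message be the response itself.

For (b), we recall the coupling of [17]. Consider the region
$$\Big\{(z,y):0<y<1,\ -\sqrt{-2\log(1-y)}\le z\le\sqrt{-2\log y}\Big\}.$$
Its vertical section at $z$ has length $e^{-z^2/2}$. Its horizontal sections are intervals of length at least $\sqrt{2\log2}>1$. Thus $N(0,1)$ is a mixture of uniform laws on intervals $[w,w+\Delta)$ with $\Delta>1$.

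Let $U=(w,\Delta,V)$, where $V$ is an independent uniform variable on $(0,1)$. For each $\mu$, the variable
$$\Delta\big(\lceil(\mu+w)/\Delta-V\rceil+V\big)$$
is uniform on $[\mu+w,\mu+w+\Delta)$ given $(w,\Delta)$, so it has law $N(\mu,1)$. For fixed $U$ and $|\mu|\le z_0$, the ceiling takes at most $1+\lceil2z_0\rceil$ consecutive values. Take as message its excess over its value at $\mu=-z_0$.

Condition 1 therefore holds, with the stated $k$, for the model whose mean is $\boldsymbol x^T\vec b$ clipped to $[-z_0,z_0]$, where $z_0=\|\vec b\|\sqrt{2\log(n/\delta)}$. Clipping affects some row with probability at most $n\exp\{-z_0^2/(2\|\vec b\|^2)\}=\delta$. Apply Theorem 1 to the clipped model. ∎

### A.5 Proof of Corollary 2

The assumptions give $(\log p+L/s)/n\le2/s$, so Theorem 2 gives the lower bound. Since $n\ge s\log^6p$, the third term of $\lambda_s$ is at most the second. Theorem 3 then gives detection whenever $\beta^2\ge C_\tau(\log p+L/s)/n$. ∎

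### A.6 Proof of Proposition 1

Suppose that $\beta^2\le c_\gamma\min\{1/s,L\log p/n\}$ with $c_\gamma$ small. Use the models (9) with $b=2\beta$. Draw $S$ uniformly among the sets of size $s$, and then draw $V$ uniformly from $S$. We show that $\mathbb P(V\in\widehat S)<3/4$, which rules out detection.

Let $\Lambda_l$ be the likelihood ratio of $P_S$ to $P_{S\setminus\{V\}}$ on subsample $l$. This subsample has at most $2n/L$ rows, and they are independent. Put $\alpha=6/\gamma$. Data processing from the latent Gaussian responses gives, for small $c_\gamma$,
$$\mathbb E_{P_S}\Lambda_l^\alpha\le\big(1-\alpha(\alpha+1)b^2\big)^{-n/L}\le p .$$
By Markov's inequality and $q+1\le p$, the probability that some $\Lambda_l$ exceeds $p^{\gamma/2}$ is at most $1/p$.

Given $S\setminus\{V\}$, the feature $V$ is uniform over the $p-s+1$ nulls of $P_{S\setminus\{V\}}$. A change of measure and (1) give
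$$\mathbb E\big[e^l_V\mathbf 1\{\Lambda_l\le p^{\gamma/2}\}\big]\le p^{\gamma/2}\frac{p}{p-s+1}\le2p^{\gamma/2}.$$

If $V\in\widehat S$ and $\#\widehat S\le5s$, then (1) forces $e_V\ge p/(5\tau s)\ge p^\gamma$. Average the last display over $l$, apply Markov's inequality, and use (10). For large $p$,
$$\mathbb P(V\in\widehat S)\le1/4+1/p+2p^{-\gamma/2}<3/4.\qquad∎$$

## B Some key lemmas

### B.1 Lemma 1 and its proof

For $2m\le L$ and $h\in\{0,L-m\}$, let $\mathcal C_h=\{(1,j):h\le j<h+m\}$. These two sets are disjoint.

**Lemma 1.** *Let $\mathbb Q$ be the data law of a labeled process (3), and let $h\in\{0,L-m\}$. There are random models $P_{N,h}$ whose averaged data laws converge to $\mathbb Q$ in total variation as $N\to\infty$. If $F$ ignores a set $\mathcal N$ of features disjoint from $\mathcal C_h$, then every $\tau$-valid procedure has $\mathbb E_{\mathbb Q}\psi(\mathcal N)\le\tau$.*

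*Proof.* Partition $\mathbb R$ into $N$ cells of equal Gaussian probability. Draw a *table* that assigns an independent label to each cell. Given the table, define $P_{N,h}$ by (3), with $\omega_u$ replaced by the entry for the cell containing $H^{(1)}_{u-h}$. The labels read by row $t$ are functions of its features in $\mathcal C_h$. Thus $Y_t$ is a fixed function of $\boldsymbol x_t$, and $P_{N,h}$ is a model. The features in $\mathcal N$ are null in it, so $\mathbb E\psi(\mathcal N)\le\tau$ for every table.

The $n$ rows look up $n+m-1$ inputs. These fall in distinct cells except with probability at most $(n+m)^2/N$. Given inputs that fall in distinct cells, the entries looked up are i.i.d. labels. The averaged data law is therefore within $(n+m)^2/N$ of $\mathbb Q$. Let $N\to\infty$. ∎

### B.2 Lemma 2 and its proof

In Lemmas 2–4, $J$ is an interval of at most $L$ times, the model is bounded, and $Z_v=\sum_{t\in J}Y_tX_{tv}$. For a set $T$ of features, $\boldsymbol X_{J,T}=(X_{tv})_{t\in J,v\in T}$.

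**Lemma 2.** $\sum_{v\in\mathcal H_0}(\mathbb EZ_v^2-L)_+\le L^2$.

*Proof.* The diagonal terms of $\mathbb EZ_v^2$ add to at most $L$. It suffices to show, for $t\ne t'$, that
$$\sum_{v\in\mathcal H_0}\big|\mathbb E(Y_tX_{tv}Y_{t'}X_{t'v})\big|\le1.\tag{13}$$

Let $\mu_t=\mathbb E(Y_t\mid\boldsymbol x_t)$. Let $\mathcal I_t$ be the set of inputs that occupy null positions in row $t$, and let $\mathbb E_t$ integrate out those inputs. Averaging over one null coordinate leaves $\mu_t$ unchanged, so $\mu_t$ does not depend on any input in $\mathcal I_t$.

Fix a null $v$. Write $z=X_{tv}\in\mathcal I_t$ and $z'=X_{t'v}\in\mathcal I_{t'}$, which are distinct inputs. Given all other inputs, $\mu_tz'$ depends only on $z'$, and $\mu_{t'}z$ depends only on $z$. The responses are conditionally independent, so
$$\mathbb E(Y_tzY_{t'}z')=\mathbb E\big[\mathbb E_{z'}(\mu_tz')\,\mathbb E_z(\mu_{t'}z)\big],$$
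where $\mathbb E_z$ integrates out $z$ alone.

The second factor does not depend on $\mathcal I_{t'}$, so we may replace the first by $f_v=\mathbb E_{t'}(\mu_tX_{t'v})$. In turn, $f_v$ does not depend on $\mathcal I_t$, so we may replace the second by $f'_v=\mathbb E_t(\mu_{t'}X_{tv})$.

The variables $(X_{t'v})_{v\in\mathcal H_0}$ are orthonormal under $\mathbb E_{t'}$. Bessel's inequality gives $\sum_vf_v^2\le1$, and likewise $\sum_v(f'_v)^2\le1$. Hence $\sum_v|\mathbb E(f_vf'_v)|\le1$, which is (13). ∎

### B.3 Lemma 3 and its proof

**Lemma 3.** *Let $p\ge3$. For $M_*=C\sqrt L\log^2p$ with $C$ large enough, $\mathbb E\sum_vZ_v^2\mathbf 1\{|Z_v|>M_*\}\le6L^2$.*

*Proof.* We use the following consequence of the restricted isometry theorem for subgaussian circulant matrices [6, Section 4]. Take $L$ fixed rows of a $D\times D$ circulant matrix generated by i.i.d. $N(0,1)$ variables. If
$$L\ge C_1s_0\max\{\log^4(2D),\log(1/\delta)\},$$
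then, with probability at least $1-\delta$, every submatrix formed by at most $s_0$ columns has squared norm at most $2L$.

Extend $J$ to $L$ times, and concatenate the $d$ segments of $2L-1$ inputs used by these rows. The design on $J$ is a submatrix of $L$ rows of the circulant matrix generated by this vector, with $D=d(2L-1)\le2p$.

Take $\delta=p^{-2}$ and $s_0=\lfloor L/(C_2\log^4p)\rfloor$ with $C_2$ large. If $s_0\ge1$, split any set $T$ into $\lceil\#T/s_0\rceil$ groups of at most $s_0$ columns. With probability at least $1-p^{-2}$,
$$\|\boldsymbol X_{J,T}\|^2\le2L+C_3(\#T)\log^4p\quad\text{for all }T.\tag{14}$$
If $s_0=0$, a chi-squared tail bound shows that, with the same probability, all squared column norms are at most $C(L+\log p)\le C_3\log^4p$. So (14) holds in this case too.

Set $M_*^2=2C_3L\log^4p$ and $T=\{v:|Z_v|>M_*\}$. On the event (14),
$$\|Z_T\|^2\le L\|\boldsymbol X_{J,T}\|^2\le2L^2+\tfrac12M_*^2\,\#T\le2L^2+\tfrac12\|Z_T\|^2,$$
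so $\|Z_T\|^2\le4L^2$. On the complement, use $\|Z\|^2\le L\sum_{t\in J}\sum_vX_{tv}^2$. By Cauchy–Schwarz, its contribution to the expectation is at most $L\cdot Lp\cdot\sqrt3\,p^{-1}\le2L^2$. ∎

### B.4 Lemma 4 and its proof

**Lemma 4.** *For every fixed set $S$ of $s$ features, $\mathbb E\|\boldsymbol X_{J,S}\|^2\le12L+16s\log s$.*

*Proof.* Extend $J$ to $L$ times and put $D=2L-1$. Index by $\mathbb Z_D$ the $D$ inputs of each series used on $J$. Then $\boldsymbol X_{J,S}$ consists of rows of the $D\times s$ matrix $\boldsymbol X^\circ$ with entries $H^{(i)}_{(t-j)\bmod D}$. This matrix satisfies $\mathbb E(\boldsymbol X^{\circ T}\boldsymbol X^\circ)=DI_s$.

Apply the unitary discrete Fourier transform to each column, and write the resulting rows as vectors $z_f\in\mathbb C^s$, $f\in\mathbb Z_D$. They have centered, jointly Gaussian real and imaginary parts, and $\mathbb E\|z_f\|^2=s$. Moreover $z_{-f}=\overline{z_f}$, and $z_0,\dots,z_{L-1}$ are independent. Therefore
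$$\|\boldsymbol X^\circ\|^2\le2\Big\|\sum_{f=0}^{L-1}z_fz_f^*\Big\|,\qquad\sum_{f=0}^{L-1}\mathbb Ez_fz_f^*\preceq DI_s.$$

Let $\vartheta=1/(8s)$ and $z=z_f$. Since $\|z\|^2/s$ is a convex combination of $\chi_1^2$ variables, Jensen's inequality gives $\mathbb Ee^{2\vartheta\|z\|^2}\le\sqrt2$. Also $\mathbb E|u^*z|^4\le3(\mathbb E|u^*z|^2)^2$ for every $u\in\mathbb C^s$. By Cauchy–Schwarz,
$$\mathbb Ee^{\vartheta zz^*}\preceq I_s+\vartheta\,\mathbb E\big(e^{\vartheta\|z\|^2}zz^*\big)\preceq I_s+3\vartheta\,\mathbb Ezz^*.$$
Thus $\log\mathbb Ee^{\vartheta zz^*}\preceq3\vartheta\,\mathbb Ezz^*$.

For independent Hermitian matrices $W_f$, Theorem 3.6.1 of [16] states that
$$\mathbb E\lambda_{\max}\Big(\sum_fW_f\Big)\le\vartheta^{-1}\log\operatorname{tr}\exp\Big(\sum_f\log\mathbb Ee^{\vartheta W_f}\Big).$$
With $W_f=z_fz_f^*$ for $0\le f<L$, the right-hand side is at most $8s\log s+3D$. Doubling this bound completes the proof. ∎
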